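\documentclass{amsart}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[text={440pt,575pt},centering]{geometry}
\usepackage{hyperref}

\newcommand{\x}{\mathbf{x}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\an}{\mathrm{an}}
\newcommand{\dd}{\,\mathrm{d}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\begin{document}

\title[A pathwise proof for extremes of structural causal models]{A pathwise proof of the limit theorem for extremes of structural causal models}
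\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Engelke, Gnecco and R\"ottger showed that a structural causal model, conditioned on a large value at its root, converges to a structural causal model with homogeneous structure functions. Their theorem also asserts multivariate regular variation and a moment identity. We give a short proof that uses no result from the theory of regular variation. With the noise held fixed, the model converges outcome by outcome as the root grows, and the rest follows from the lack of memory of the exponential distribution and Fatou's lemma. The homogeneity, the limit and its causal representation are obtained under the original assumption. The two remaining assertions are shown to hold exactly when no mass of the threshold exceedances escapes to $-\infty$. This condition is a convention of the original paper but is not among the hypotheses of its theorem, and we give examples in which both assertions fail without it. The same argument yields the limit under extremal interventions.
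\end{abstract}

\maketitle

\section{Introduction}

A structural causal model (SCM) on a directed acyclic graph (DAG) $G=(V,E)$, $V=\{1,\dots,d\}$, generates a random vector $\X$ from independent noise variables $\varepsilon_v$ by the recursion
\begin{align}\label{SCM}
X_v := f_v(\X_{\pa(v)},\varepsilon_v),\quad v\in V,
\end{align}
where $\pa(v)$ is the set of parents of $v$. Suppose that node $1$ is the only root, and write $\X^*$ for the vector transformed to standard exponential margins. The main result of \citet[Theorem~1]{EGR} assumes that the transformed structure functions have limits $\Psi_v$ at infinity, and makes four assertions:
\begin{enumerate}
\item[(A1)] the functions $\Psi_v$ are homogeneous;
\item[(A2)] given $X_1^*>t$, the vector $\X^*-t\one$ converges in distribution to $R\one+\W$, where $\W$ follows the SCM with structure functions $\Psi_v$ and $R$ is an independent standard exponential variable;
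\item[(A3)] $\X^*$ is multivariate regularly varying;
\item[(A4)] $\EE\exp(W_v)=1$ for all $v\in V$.
\end{enumerate}
The original proof of (A2) is an induction on distributions. Each step integrates one noise variable out of a test function and applies the extended continuous mapping theorem to the resulting family of functions. For (A3) and (A4), it appeals to the theory of one- and multi-component regular variation of \citet{segers2020}.

We replace both parts by one deterministic observation. Set the root to the value $s$, leave the other noise variables as they are, and call the resulting vector $\Z(s)$. Read node by node, the assumption says that
\[
\Z(s)-s\one\to\W,\quad s\to\infty,
\]
for every outcome. Putting $s=t+R$ proves (A2). Integrating over $s$ and using Fatou's lemma shows that (A4) implies (A3).

Assertions (A3) and (A4) need a qualification. \citet[Section~2.2]{EGR} adopt the convention that limits of threshold exceedances do not take the value $-\infty$. If this is read as a hypothesis on $\X$, then Theorem~\ref{thm:main} below gives all four assertions. If the assumption on the structure functions is the only hypothesis, as in the printed statement, then (A3) and (A4) are false, and the theorem cannot be proved in that form. We show that each of them is \emph{equivalent} to the absence of mass at $-\infty$. Every assertion is thus proved for every model in which it is true.

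Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:main} contains the theorem, the counterexamples and the limit under interventions. The proofs are in Appendix~\ref{app}.

\subsection{Related work}\label{sec:related}

Limits of Markov chains started at a high level go back to \citet{smith1992} and \citet{perfekt1994}. Conditions on update functions like the one used here appear in \citet{segers2007}, \citet{resnick2013} and \citet{janssen2014}, and the induction in \citet{EGR} is modeled on the first of these papers. Trees and block graphs are treated by \citet{segers2020} and \citet{asenova2023}.

The role of the moment condition is known. For time series, \citet{basrak2009} identify a moment of the forward tail process with the probability that the backward one does not vanish. \citet[Section~3]{segers2020} develops this for general random vectors, where the moment condition allows the full exponent measure to be recovered from a single conditioning variable; see also \citet[Corollary~3.10]{asenova2023}. Parts (c) and (d) of Theorem~\ref{thm:main} are statements of this type, and we do not claim the criterion as new. Our contribution is the direct proof, and the observation that the criterion is not automatic in the setting of \citet{EGR}.

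Writing an acyclic model as a function of its noise is standard. In extremes, this is used by \citet{routh2026} and by \citet{bai2025}, whose work is closest in spirit to our argument. They represent exponent measures as images of an infinite product measure, and they allow extremes to originate at any node. Their limit result (Theorem~2.5) has different hypotheses: the model has designated heavy-tailed innovations, and the structure functions must also converge when the parents are not extreme. Finally, the device of applying Fatou's lemma both to a function and to its difference from a majorant is classical; see \citet{pratt1960}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Structural causal models}

Let $\X$ follow~\eqref{SCM} with measurable $f_v$ and independent real noise variables. The DAG is rooted at node $1$, and we number the nodes so that $\emptyset\neq\pa(v)\subseteq\{1,\dots,v-1\}$ for $v\geq2$. The set of ancestors of $v$ is $\an(v)$, and $\one$ denotes a vector of ones.

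The marginal distribution functions $F_v$ are assumed continuous. With $H$ the standard exponential distribution function, each $X_v^*=H^{-1}\circ F_v(X_v)$ is standard exponential. Since $F_j^{-1}\circ F_j(X_j)=X_j$ almost surely for each $j$, we have, almost surely,
\begin{align}\label{SCMstar}
X_v^*=f_v^*(\X^*_{\pa(v)},\varepsilon_v),\quad v\geq2,
\end{align}
where
\[
f_v^*(\x,\eta)=H^{-1}\circ F_v\circ f_v\big((F_j^{-1}\circ H(x_j))_{j\in\pa(v)},\eta\big).
\]
Where this expression is undefined or infinite, we give $f_v^*$ real values in any measurable way. The choice affects neither~\eqref{SCMstar} nor Assumption~\ref{ass} below.

\subsection{Multivariate Pareto distributions}

For $t\geq0$, define a measure on $\RR^d$ by
\[
\mu_t(A)=e^t\,\PP(\X^*-t\one\in A).
\]
A set is \emph{bounded away from $-\infty$} if it is contained in $\{\x:\max_v x_v>a\}$ for some $a\in\RR$. We write $\LL=\{\x:\max_v x_v>0\}$.

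\begin{definition}\label{def:MRV}
An exponent measure is a Borel measure $\nu$ on $\RR^d$ that is finite on sets bounded away from $-\infty$ and satisfies $\nu(A+s\one)=e^{-s}\nu(A)$ for all Borel $A$ and $s\in\RR$. The vector $\X^*$ is \emph{multivariate regularly varying} if there is an exponent measure $\nu$ such that $\mu_t(A)\to\nu(A)$ as $t\to\infty$ for every Borel set $A$ bounded away from $-\infty$ with $\nu(\partial A)=0$.
\end{definition}

This is the definition in \citet[Section~2.2]{EGR}, with the normalization and the homogeneity written on the exponential scale. If $\RR^d$ is replaced by $[-\infty,\infty)^d\setminus\{-\infty\}^d$, as is usual elsewhere, we speak of regular variation \emph{in the wide sense}. In both cases the hyperplanes $\{x_v=a\}$, $a\in\RR$, are $\nu$-null. Indeed, they are disjoint, their masses are $e^{-a}\nu(x_v=0)$, and uncountably many of them lie in the set $\LL$ of finite mass.

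Under Definition~\ref{def:MRV}, the law of $\X^*-t\one$ given $\max_vX_v^*>t$ therefore converges weakly to $\nu(\,\cdot\cap\LL)/\nu(\LL)$. This limit is called a multivariate Pareto distribution.

\section{Extremes of structural causal models}\label{sec:main}

\subsection{The limit theorem}

The following is Assumption~1 of \citet{EGR}.

\begin{assumption}\label{ass}
For every $v\geq2$ there is a function $\Psi_v:\RR^{|\pa(v)|}\times\RR\to\RR$ such that
\begin{align}\label{limit}
\lim_{t\to\infty}\big\{f_v^*(\x(t)+t\one,\eta)-t\big\}=\Psi_v(\x,\eta)
\end{align}
whenever $\eta\in\RR$ and $\x(t)\to\x\in\RR^{|\pa(v)|}$.
\end{assumption}

Let $R$ be standard exponential and independent of the noise, and put
\begin{align}\label{eSCM}
W_1:=0,\qquad W_v:=\Psi_v(\W_{\pa(v)},\varepsilon_v),\quad v\geq2,\qquad \Y^1:=R\one+\W.
\end{align}

\begin{thm}\label{thm:main}
Under Assumption~\ref{ass}, the following hold.
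\begin{enumerate}
\item[(a)] For all $v\geq2$ and all $\x$, $\eta$ and $s$, we have $\Psi_v(\x+s\one,\eta)=\Psi_v(\x,\eta)+s$.
\item[(b)] For every Borel set $A\subseteq\RR^d$ with $\PP(\Y^1\in\partial A)=0$,
\[
\lim_{t\to\infty}\PP(\X^*-t\one\in A\mid X_1^*>t)=\PP(\Y^1\in A).
\]
\item[(c)] For all $v\in V$,
\[
\EE e^{W_v}=\lim_{b\to\infty}\lim_{t\to\infty}\PP(X_1^*>t-b\mid X_v^*>t)\leq1.
\]
\item[(d)] The following statements are equivalent:
\begin{enumerate}
\item[(i)] $\EE e^{W_v}=1$ for all $v\in V$;
\item[(ii)] $\X^*$ is multivariate regularly varying;
\item[(iii)] no mass of the threshold exceedances escapes to $-\infty$, that is,
\[
\lim_{b\to\infty}\limsup_{t\to\infty}\PP\Big(\min_vX_v^*\leq t-b\;\Big|\;\max_vX_v^*>t\Big)=0.
\]
\end{enumerate}
If they hold, the exponent measure is
\begin{align}\label{Lambda}
\Lambda(A)=\int_\RR\PP(r\one+\W\in A)\,e^{-r}\dd r.
\end{align}
\end{enumerate}
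\end{thm}

Parts (a) and (b) are assertions (A1) and (A2). Part (d) gives (A3) and (A4) as soon as mass at $-\infty$ is excluded, without assuming that the exceedances converge. The restriction of $\Lambda$ to $\{x_1>0\}$ is the law of $\Y^1$, so $\Y^1$ is then distributed as the multivariate Pareto limit given that its first component is positive. Arguments on which $\Psi_v$ does not depend can be deleted from~\eqref{eSCM}, which is how edges of $G$ disappear in the limit.

\begin{remark}
The proof only requires $\varepsilon_1$ to be independent of $(\varepsilon_2,\dots,\varepsilon_d)$. The theorem thus remains valid when the noise variables of the non-root nodes are dependent.
\end{remark}

\subsection{Examples}

Condition (i) can be checked directly from~\eqref{eSCM}. In Examples~7 and~8 of \citet{EGR} one has $\EE e^{\varepsilon_v}=1$ for $v=2,3,4$, and $W_v=\varepsilon_v$ for $v=2,3$. The last component is $W_4=\max(\varepsilon_2,\varepsilon_3)-\log\EE e^{\max(\varepsilon_2,\varepsilon_3)}+\varepsilon_4$ in the first example and $W_4=\varepsilon_2+\varepsilon_4$ in the second. Hence (i) holds in both.

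In general, part (c) identifies $\EE e^{W_v}$ as the proportion of the extremes of $X_v$ that come with an extreme at the root. Assumption~\ref{ass} does not rule out extremes of other origin. The simplest instance is a max-linear recursion as in \citet{gissibl2018}.

\begin{example}\label{ex:max}
Let $X_1:=\varepsilon_1$ and $X_2:=\max(X_1,\varepsilon_2)$, with standard exponential noise. Then $F_2=H^2$, so that $H^{-1}\circ F_2(y)=y-\log(2-e^{-y})$ for $y>0$. Assumption~\ref{ass} holds with $\Psi_2(x,\eta)=x-\log2$, and $\EE e^{W_2}=1/2$. Thus (A4) fails, and by Theorem~\ref{thm:main}(d) so does (A3).
\end{example}

Assertion (A3) is not rescued by passing to the wide sense, nor by requiring $\X$ and $\Y^1$ to have densities.

\begin{example}\label{ex:osc}
Let $\tau:(0,1]\to(0,1]$ fix the points $3^{-n}$ and reflect each interval $(3^{-n-1},3^{-n})$ about its midpoint, $n\geq0$. Put
\[
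g_2(x)=|x|,\qquad
g_3(x)=\begin{cases}x,&x\geq0,\\ -\log\tau(e^{x}),&x<0.\end{cases}
\]
On the DAG $2\leftarrow1\to3$, consider
\[
X_1:=\varepsilon_1,\qquad X_v:=g_v(X_1)+\varepsilon_v,\quad v=2,3,
\]
where $\varepsilon_1$ has density $e^{-|x|}/2$ and $\varepsilon_2,\varepsilon_3\sim N(-\sigma^2/2,\sigma^2)$ with $\sigma=1/20$. Assumption~\ref{ass} holds with $\Psi_v(x,\eta)=x+\eta-\log2$. In particular, $\Y^1$ has a positive continuous density on $\{x_1>0\}$. Nevertheless, $\EE e^{W_2}=\EE e^{W_3}=1/2$, and $\X^*$ is not regularly varying even in the wide sense.
\end{example}

\begin{remark}
The examples conflict only with the last paragraph of the proof of Theorem~1 in \citet{EGR}. Theorem~2 of \citet{segers2020}, cited there for (A3), yields full regular variation when a conditional limit exists for every conditioning variable, whereas (A2) provides one for the root only. Corollary~3 of the same paper, cited for (A4), ties $\EE e^{W_v}=1$ to the finiteness of the limit of $X_1^*-X_v^*$ given that $X_v^*$ is large. Assumption~\ref{ass} gives this finiteness when $X_1^*$ is large.
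\end{remark}

\subsection{Extremal interventions}

The pathwise argument also gives the interventional limit of \citet[Theorem~2]{EGR}, which we state on the graph $G$. Fix $\mathcal I\subseteq V$ and real numbers $\xi_v$, $v\in\mathcal I$. Let $\X^{*,t}$ be the vector obtained from $X_1^*$ and the recursion~\eqref{SCMstar} when the assignment at each $v\in\mathcal I$ is replaced by the constant $t+\xi_v$.

\begin{thm}\label{thm:do}
Suppose that~\eqref{limit} holds also when $\x(t)\to\x\in[-\infty,\infty)^{|\pa(v)|}$, with limits $\Psi_v(\x,\eta)\in[-\infty,\infty)$. Define recursively
\[
\tilde Y_v:=\begin{cases}
\xi_v,&v\in\mathcal I,\\
-\infty,&(\{v\}\cup\an(v))\cap\mathcal I=\emptyset,\\
\Psi_v(\tilde\Y_{\pa(v)},\varepsilon_v),&\text{otherwise.}
\end{cases}
\]
Then $\X^{*,t}-t\one\to\tilde\Y$ in $[-\infty,\infty)^d$ as $t\to\infty$, almost surely and hence in distribution.
\end{thm}

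\appendix

\section{Proofs}\label{app}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
(a) Let $t\to\infty$ in the identity
\[
f_v^*((\x+s\one)+t\one,\eta)-t=\big\{f_v^*(\x+(t+s)\one,\eta)-(t+s)\big\}+s.
\]

(b) Define $Z_1(s):=s$ and $Z_v(s):=f_v^*(\Z_{\pa(v)}(s),\varepsilon_v)$ for $v\geq2$. For every outcome,
\begin{align}\label{path}
\Z(s)-s\one\to\W,\quad s\to\infty.
\end{align}
This is trivial for the first coordinate. If it holds for the coordinates before $v$, then~\eqref{limit} with $\x(s)=\Z_{\pa(v)}(s)-s\one$ and $\eta=\varepsilon_v$ gives it for coordinate $v$.

The vector $\Z(s)$ is a measurable function of $(s,\varepsilon_2,\dots,\varepsilon_d)$, and $\X^*=\Z(X_1^*)$ almost surely by~\eqref{SCMstar}. The variable $X_1^*$ is standard exponential and independent of $(\varepsilon_2,\dots,\varepsilon_d)$. Given $X_1^*>t\geq0$, the vector $\X^*-t\one$ therefore has the law of $\Z(t+R)-t\one$. By~\eqref{path}, the latter converges to $R\one+\W$ for every outcome, and hence in distribution.

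\smallskip
(c) Fix $b>0$ and note that $\PP(R+W_v=b)=0$. The margins are exponential, so (b) at level $t-b$ gives, as $t\to\infty$,
\[
\PP(X_1^*>t-b\mid X_v^*>t)=e^b\,\PP(X_v^*>t\mid X_1^*>t-b)\to e^b\,\PP(R+W_v>b)=\EE\min(e^b,e^{W_v}).
\]
Now let $b\to\infty$ and use monotone convergence.

\smallskip
(d) (i)$\Rightarrow$(ii). The measure $\Lambda$ in~\eqref{Lambda} is the image of $e^{-r}\dd r\otimes\PP$ under $r\one+\W$. It satisfies $\Lambda(A+s\one)=e^{-s}\Lambda(A)$ and $\Lambda(x_v>a)=e^{-a}\,\EE e^{W_v}$, and it gives no mass to the hyperplanes $\{x_v=a\}$. Let $g\geq0$ be measurable and continuous $\Lambda$-almost everywhere. Integrating over the value $t+r$ of $X_1^*$, and then using~\eqref{path} and Fatou's lemma, we obtain
\begin{align}\label{fatou}
\liminf_{t\to\infty}\int g\dd\mu_t
=\liminf_{t\to\infty}\,\EE\int_{-t}^\infty g\big(\Z(t+r)-t\one\big)\,e^{-r}\dd r
\geq\int g\dd\Lambda.
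\end{align}
Let $A\subseteq\{\max_vx_v>a\}$ be a Borel set with $\Lambda(\partial A)=0$. Its indicator $\ind_A$ is at most $h(\x)=\sum_v\ind\{x_v>a\}$. By the exponential margins and (i),
\[
\int h\dd\mu_t=d\,e^{-a}=\int h\dd\Lambda,\quad t\geq|a|.
\]
In particular $\Lambda(\max_vx_v>a)<\infty$, so $\Lambda$ is an exponent measure. Taking $g=\ind_A$ in~\eqref{fatou} gives $\liminf\mu_t(A)\geq\Lambda(A)$, and taking $g=h-\ind_A$ gives $\limsup\mu_t(A)\leq\Lambda(A)$.

For the other two implications, let $B_b=\LL\cap\{\min_vx_v\leq-b\}$. The probability in (iii) is $\mu_t(B_b)/\mu_t(\LL)$, and $1\leq\mu_t(\LL)\leq d$. Hence (iii) says that $\limsup_t\mu_t(B_b)\to0$ as $b\to\infty$.

(ii)$\Rightarrow$(iii). Let $\nu$ be the exponent measure. The boundary of $B_b$ lies in finitely many $\nu$-null hyperplanes, so $\mu_t(B_b)\to\nu(B_b)$. Since $B_b\downarrow\emptyset$ and $\nu(\LL)<\infty$, we have $\nu(B_b)\to0$.

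(iii)$\Rightarrow$(i). This follows from (c), because $\PP(X_1^*\leq t-b\mid X_v^*>t)\leq\mu_t(B_b)$.
\end{proof}

\subsection{Proof of Example~\ref{ex:osc}}

\begin{proof}
The variable $U=e^{-|X_1|}$ is uniform and independent of the sign of $X_1$, and $\tau$ preserves Lebesgue measure. Hence $S_v=g_v(X_1)$ is standard exponential for $v=2,3$. It follows that $F_2=F_3$, that this function is continuous and strictly increasing, and that
\[
e^t\,\PP(X_v>t)=\EE\min(e^t,e^{\varepsilon_v})\to\EE e^{\varepsilon_v}=1,\quad t\to\infty.
\]
Thus $\varphi=H^{-1}\circ F_2$ satisfies $\varphi(t)=t+o(1)$. For $x\geq\log2$ we have $F_1^{-1}\circ H(x)=x-\log2\geq0$, and so $f_v^*(x,\eta)=\varphi(x-\log2+\eta)$. This gives Assumption~\ref{ass} with the stated $\Psi_v$. Consequently $W_v=\varepsilon_v-\log2$ and $\EE e^{W_v}=1/2$.

Conditioning on the sign of $X_1$ gives, for $t\geq0$,
\[
p(t):=e^t\,\PP(S_2>t,S_3>t)=\tfrac12+\tfrac12\,e^t\,\PP\big(U<e^{-t},\ \tau(U)<e^{-t}\big).
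\]
If $e^{-t}=3^{-n}$, the last probability is $3^{-n}$ and $p(t)=1$. If $e^{-t}$ is the midpoint $2\cdot3^{-n-1}$, it is $3^{-n-1}$ and $p(t)=3/4$.

The noise is too small to remove this oscillation. The probability that exactly one of $S_v$ and $X_v=S_v+\varepsilon_v$ exceeds $t$ is
\[
\EE\big|\min(1,e^{\varepsilon_v-t})-e^{-t}\big|\leq e^{-t}\,\EE|e^{\varepsilon_v}-1|\leq e^{-t}\delta,
\qquad\delta:=(e^{\sigma^2}-1)^{1/2}<\tfrac1{16}.
\]
Therefore $q(t):=e^t\,\PP(X_2>t,X_3>t)$ satisfies $|q(t)-p(t)|\leq2\delta<1/8$, and
\[
\liminf_{t\to\infty}q(t)<\tfrac78<\limsup_{t\to\infty}q(t).
\]
For $A=\{x_2>0,\,x_3>0\}$ we have $\mu_{\varphi(t)}(A)=e^{\varphi(t)-t}q(t)$, so $\mu_t(A)$ does not converge. But $A$ is bounded away from $-\infty$, and its boundary lies in $\{x_2=0\}\cup\{x_3=0\}$, which is null for every exponent measure, also in the wide sense. Hence $\X^*$ is not regularly varying in either sense.
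\end{proof}

\subsection{Proof of Theorem~\ref{thm:do}}

\begin{proof}
Fix an outcome with $X_1^*<\infty$. We show that $X_v^{*,t}-t\to\tilde Y_v$ by induction on $v$. If $v\in\mathcal I$, then $X_v^{*,t}-t=\xi_v$. If neither $v$ nor any of its ancestors is in $\mathcal I$, then $X_v^{*,t}$ is a real number that does not depend on $t$, so $X_v^{*,t}-t\to-\infty$. Otherwise $v\geq2$, and we apply~\eqref{limit} with $\eta=\varepsilon_v$ and $\x(t)=\X^{*,t}_{\pa(v)}-t\one$, which tends to $\tilde\Y_{\pa(v)}$ by the induction hypothesis.
\end{proof}

\end{document}
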